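\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\cP{{\cal P}}
\def\Ind{{\mathbb I}}
\def\e{\varepsilon}
\def\a{\alpha}
\def\k{\kappa}
\def\la{\langle}
\def\ra{\rangle}
\def\sgn{\mathop{\rm sgn}\nolimits}

\title{Controlled options: an Asian call with no optimal exercise\\ and no arbitrage-free price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The holder of a controlled Asian option chooses, as time passes, the weights with which an index $f(S(t),t)$ is averaged. The paper shows that a best choice need not exist. Given a Black--Scholes market, an initial price, a maturity, a strike, and bounds on the weights that leave the holder a choice, we construct a bounded continuous index, Lipschitz in the stock price, for which the call on the controlled average has no optimal strategy. The index depends on all these data. This call has no arbitrage-free price, although the market is complete. The same happens for normalized weights with a positive lower bound, with a constructed index and a convex payoff having two kinks. In both cases, an optimal holder would have to solve an equation of Tsirelson's type.
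\end{abstract}

\section{Introduction}
Many derivatives leave a decision to the holder: American, swing, and passport options are examples. In a complete market, such a contract is valued by maximizing the risk-neutral expected payoff over the holder's strategies. The usual justification has two halves. The writer can hedge at this cost, and the holder has a strategy that uses up the whole hedge. The second half requires the supremum to be attained.

Dokuchaev (2010) introduced controlled options as continuous counterparts of multi-exercise options. The basic payoff is $g\bigl(\int_0^Tu(t)f(S(t),t)dt\bigr)$, where the weight $u$ is adapted, bounded, and has integral one. Lemma 5.1 of that paper gives an optimal weight when $g$ is concave. For linear $g$, Bender and Dokuchaev (2016) proved existence for very general payoff processes, and Dokuchaev (2017) treated concave problems with several volume variables. These proofs combine weak compactness with concavity. They do not cover the call $g(x)=(x-K)^+$, which is one of the motivating examples.

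We show that existence can fail for the call, in the Black--Scholes model and under the standing assumptions of Dokuchaev (2010). For the contract that we construct, every price gives an arbitrage to one of the two parties. Independent randomization does not help the holder, and no sequence of asymptotically optimal strategies converges. We obtain a similar example in the second class introduced in that paper, the options with normalized weights.

The obstruction is not rapid oscillation of the control. The dynamics are linear in $u$, and for such problems compactness methods produce optimal controls on an enlarged probability space (El Karoui {\it et al} (1987)). The question is whether the holder can act optimally by watching the price. For Markov equations with bounded drift and nondegenerate additive noise, the theorem of Veretennikov (1980) turns any measurable feedback into a control adapted to the noise. Here the controlled variables receive no Brownian noise. For degenerate problems of this sort, Cardaliaguet and Souganidis (2022) construct optimal trajectories when the Hamiltonian is quadratic, which is not the case for options.

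The closest earlier work concerns equations without strong solutions. Our sign recursion is of the type found by Tsirelson (1975) and studied in discrete time by Yor (1992). Bene\v s {\it et al} (1991) gave a partially observed problem with no strict-sense optimal control. Cox and Robinson (2023) found a planar Markov equation with no strong solution in a problem of controlling a martingale. The optimal feedback for a passport option leads to an equation of Tanaka's type (see Delbaen and Yor (2002)). These examples use a path-dependent drift, partial observation, or a controlled diffusion coefficient, and none of these is available here. Nor is there a running cost with which a trajectory could be prescribed. We may choose only one function $f$ of the current price and time, and all of the holder's incentives have to come from the call payoff at maturity. The main work is to show that the kink of this payoff can be reproduced at infinitely many scales.

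Section \ref{SecM} describes the options and the market. Section \ref{SecA} relates arbitrage-free prices to optimal strategies. The main result is in Section \ref{SecC}, and its version for normalized weights is in Section \ref{SecN}. All proofs are in the Appendix.

\section{Controlled options and the market model}\label{SecM}
The market consists of a bank account with constant rate $r\ge0$ and a stock with the price
\[
dS(t)=S(t)\bigl(r\,dt+\sigma\,dw_*(t)\bigr),\qquad S(0)=S_0>0,\qquad t\in[0,T].
\]
Here $\sigma>0$, and $w_*$ is a Wiener process under the risk-neutral measure $\P_*$. The historical measure is equivalent to $\P_*$ and plays no further role. The information $\F_t$ is the augmented filtration of $S$. A {\em wealth process} is the value $X(t)$ of a self-financing portfolio for which $e^{-rt}X(t)$ is a $\P_*$-martingale. Since the market is complete, every $\P_*$-martingale is a discounted wealth process.

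Let $0\le d_0<d_1<\infty$, and let $\U$ be the set of progressively measurable processes with values in $[d_0,d_1]$. An {\em index} is a continuous function $f:(0,\infty)\times[0,T]\to[0,\infty)$ that is Lipschitz in its first argument, uniformly in time. Let $g$ be non-negative, non-decreasing, and Lipschitz. Following Dokuchaev (2010), we consider two classes of contracts.

\subsection*{Options with adapted weight}
Assume that $d_0T<1<d_1T$. The holder chooses $u$ from $\U_1=\{u\in\U:\int_0^Tu(t)dt=1\}$ and receives at time $T$
\begin{equation}\label{F1}
F_u=g\left(\int_0^Tu(t)f(S(t),t)dt\right).
\end{equation}

\subsection*{Options with non-adapted normalized weight}
Assume that $d_0>0$. The holder chooses any $u\in\U$ and receives at time $T$
\begin{equation}\label{F2}
F_u=g\left(\frac{\int_0^Tu(t)f(S(t),t)dt}{\int_0^Tu(t)dt}\right).
\end{equation}

In either class, put $c_F=e^{-rT}\sup_u\E_*F_u$, where the supremum is over the admissible weights. This is the fair price of Dokuchaev (2010). A weight is {\em optimal} if it attains the supremum.

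\section{Arbitrage-free prices of a controlled option}\label{SecA}
The writer sees the holder's choices as they are made. Accordingly, a {\em hedging rule} assigns a wealth process $X^u$ to each admissible $u$ in such a way that, for every $t$, we have $X^u=X^v$ on $[0,t]$ almost surely on the event $\{u=v\hbox{ a.e. on }[0,t]\}$.

\begin{definition}
A price $c$ gives the writer an arbitrage if there is a hedging rule such that, for every admissible $u$,
\[
X^u(0)=c,\qquad X^u(T)\ge F_u,\qquad \P_*(X^u(T)>F_u)>0.
\]
It gives the holder an arbitrage if there are an admissible $u$ and a wealth process $X$ such that
\[
X(0)=-c,\qquad X(T)+F_u\ge0,\qquad \P_*(X(T)+F_u>0)>0.
\]
The price is arbitrage-free if it gives an arbitrage to neither party.
\end{definition}

The next statement adapts a familiar fact about American claims (see F\"ollmer and Schied (2011), Chapter 6).

\begin{theorem}\label{ThA}
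For the options (\ref{F1}) and (\ref{F2}), a price $c$ is arbitrage-free if and only if $c=c_F$ and an optimal weight exists. If there is no optimal weight, then every $c<c_F$ gives the holder an arbitrage, and every $c\ge c_F$ gives the writer an arbitrage.
\end{theorem}

\section{Exercise of options with adapted weight}\label{SecC}
\begin{theorem}\label{ThC}
Let $r\ge0$, let $\sigma,S_0,T,K$ be positive, and let $0\le d_0<1/T<d_1<\infty$. There is a bounded positive index $f$, depending on these parameters, such that the controlled Asian call
\[
F_u=\left(\int_0^Tu(t)f(S(t),t)dt-K\right)^+,\qquad u\in\U_1,
\]
has no optimal weight.
\end{theorem}

\begin{corollary}\label{Cor}
The option of Theorem \ref{ThC} has the following properties.
\begin{itemize}
\item[(i)] It has no arbitrage-free price.
\item[(ii)] Suppose that the holder also observes a random element independent of $S$. Every strategy still has discounted expected payoff strictly below $c_F$.
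\item[(iii)] If $e^{-rT}\E_*F_{u_j}\to c_F$, then there is no subsequence along which $\int_0^tu_j(s)ds$ converges in probability for every $t$.
\end{itemize}
\end{corollary}

Part (iii) applies to exercise rules computed on finer and finer time grids. If their values converge to $c_F$, the rules themselves cannot converge.

\begin{remark}{\rm
The proof of Theorem 5.1 in Dokuchaev (2010) selects an optimal weight for a general non-decreasing $g$. Theorem \ref{ThC} shows that this is not always possible. A maximizing sequence has to be used at that point, as in the proof of Theorem 6.1 of the same paper.}
\end{remark}

\begin{remark}{\rm
The index is tuned to the parameters. We do not claim that existence fails for $f(s,t)=s$, or that the failure survives a change of $S_0$ or $K$ with $f$ fixed.}
\end{remark}

\subsection{Case of one controlled variable}
The option (\ref{F1}) has two controlled variables: the accumulated index and the used volume. One variable would not be enough for Theorem \ref{ThC}. This follows from a standard lattice argument in the spirit of Topkis (1978), which we record for comparison.

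\begin{proposition}\label{Prop}
Let $f_0$ and $f$ be indices. Let $g:\R\to[-\infty,\infty)$ be upper semicontinuous, with $g(x)\le{\rm const}\,(1+|x|)$, and let
\[
F_u=\int_0^Tu(t)f_0(S(t),t)dt+g\left(\int_0^Tu(t)f(S(t),t)dt\right).
\]
If $\sup_{u\in\U}\E_*F_u>-\infty$, then the supremum is attained.
\end{proposition}

Taking $f_0=0$ gives the payoff (\ref{F1}) without the volume constraint. Taking $f=1$ gives a linear payoff with an arbitrary closed constraint on the volume.

\subsection{Analog of Tsirelson's equation}
We describe the mechanism informally. The index offers short decision windows at times $t_k\downarrow0$. Outside these windows it is so high or so low that the right weight is clear. In each window it is set so that, from a certain reference state, using the largest weight and using the smallest weight are equally good, and intermediate weights are worse.

Write $\chi_k=\pm1$ for the choice at $t_k$. The tie is broken by the much smaller displacement caused by the preceding choice $\chi_{k+1}$. The direction in which it is broken depends on the prices. We prove that an optimal weight must satisfy, almost surely for all large $k$,
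\begin{equation}\label{Ts}
\chi_k=\varsigma_k\,\chi_{k+1},
\end{equation}
where the sign $\varsigma_k$ is a function of $S(t_k)$ and $S(t_{k+1})$.

There is no first decision, and we show that (\ref{Ts}) has no adapted solution. The difficulty is that we cannot prescribe the signs $\varsigma_k$. They are generated by dynamic programming, through a nonlinear recursion for the kinks of the value function. Lemma \ref{LemR} shows that this recursion keeps the signs sufficiently random.

\section{Exercise of options with non-adapted normalized weight}\label{SecN}
For the options (\ref{F2}) there is no volume constraint, but the volume enters through the denominator. The same construction applies, with a different treatment of the period near maturity.

\begin{theorem}\label{ThN}
Let $r\ge0$, let $\sigma,S_0,T$ be positive, and let $0<d_0<d_1<\infty$. There are a bounded positive index $f$ and strikes $0<K_1<K_2$, depending on these parameters, such that the option (\ref{F2}) with
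\[
g(x)=x+(x-K_1)^++(x-K_2)^+
\]
has no optimal weight. The conclusions of Corollary \ref{Cor} hold for this option.
\end{theorem}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

{\it Proof of Theorem \ref{ThA}.} Let $Y^u(t)$ be the essential supremum of $\E_*\{e^{-rT}F_v|\F_t\}$ over admissible $v$ equal to $u$ on $[0,t]$. Such continuations can be pasted on events of $\F_t$. Hence $Y^u$ is a supermartingale, and $Y^u(t)=Y^v(t)$ on the event $\{u=v\hbox{ a.e. on }[0,t]\}$.

For $t<T$, replace $Y^u(t)$ by its right limit along the rationals. We obtain a supermartingale of class (D) with $Y^u(0)\le c_F$ and $Y^u(T)=e^{-rT}F_u$. Let $M^u$ be the martingale in its Doob--Meyer decomposition, with $M^u(0)=0$. It is continuous, because the filtration is Brownian. On the event above, $M^u-M^v$ has finite variation on $[0,t)$, so it vanishes there. Thus $X^u(t)=e^{rt}(c+M^u(t))$ is a hedging rule, and $X^u(T)\ge F_u$ when $c\ge c_F$.

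The discounted surplus of this rule has mean $c-e^{-rT}\E_*F_u$. So the writer has an arbitrage if $c>c_F$, or if $c=c_F$ and no weight is optimal. If $c<c_F$, the holder chooses $u$ with $e^{-rT}\E_*F_u>c$ and sells the portfolio replicating $F_u$. If $c=c_F$ and an optimal weight exists, taking expectations excludes both kinds of arbitrage. $\Box$

\medskip
{\it Proof of Corollary \ref{Cor}.} The argument applies to any option (\ref{F1}) or (\ref{F2}) with a bounded index and no optimal weight. Part (i) follows from Theorem \ref{ThA}. For (ii), fixing the value of the independent element gives an admissible weight, whose discounted value is below $c_F$; now integrate.

For (iii), suppose that the cumulated weights converge along a subsequence. The limit is $\int_0^tu(s)ds$, where $u$ is a weak $L_2$ limit point of that subsequence, and $u$ is admissible. Approximating the continuous path $f(S(t),t)$ by step functions shows that $\int u_jf\,dt\to\int uf\,dt$ in probability. By bounded convergence $u$ is optimal, which is impossible. $\Box$

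\medskip
{\it Proof of Proposition \ref{Prop}.} Put $x^u(t)=\int_0^tuf\,ds$. Let $u\vee v$ equal $u$ when $x^u\ge x^v$ and $v$ otherwise, and let $u\wedge v=u+v-u\vee v$. These controls have the states $\max(x^u,x^v)$ and $\min(x^u,x^v)$. Therefore $F_{u\vee v}+F_{u\wedge v}=F_u+F_v$. It follows that the loss of $u\vee v$, relative to the supremum, is at most the sum of the losses of $u$ and $v$.

Take $u_j$ with loss at most $2^{-j}$. Then $u_m\vee\dots\vee u_j$ has loss at most $2^{1-m}$, and its state increases with $j$. A weak $L_2$ limit point has the state $\sup_{j\ge m}x^{u_j}$. By Fatou's lemma and upper semicontinuity, its loss is at most $2^{1-m}$. These states decrease with $m$, and a second passage to the limit gives an optimal control. $\Box$

\medskip
The rest of the Appendix proves Theorems \ref{ThC} and \ref{ThN}. We write $\E$ for $\E_*$, put $\sgn0=1$, and use the maximum norm $|\cdot|$ on $\R^2$.

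\subsection*{A.1. A recursion for the kinks}
In this subsection, $C$ and $c$ are positive absolute constants. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\la h\ra=\int h(\xi)\gamma(\xi)d\xi,\qquad \|h\|=\int|h(\xi)|e^{-|\xi|}d\xi .
\]
For $M\ge64$, let $p(\eta,\cdot)$ be the normal density with mean $\eta/M$ and variance $1-M^{-2}$, and let $\cP h(\eta)=\int p(\eta,\xi)h(\xi)d\xi$. We have $\la\eta\,\cP h\ra=\la\xi h\ra/M$, and
\begin{equation}\label{ker}
p(\eta,\xi)\le Ce^{-2|\xi|+|\eta|/4},\qquad |\cP h(\eta)|\le CM^{-j}\|h\|e^{|\eta|/2}.
\end{equation}
The second bound holds with $j=1$ if $\la h\ra=0$, and with $j=2$ if also $\la\xi h\ra=0$. It follows by expanding $p$ in the parameter $1/M$; the first two terms are $\gamma(\xi)(1+\xi\eta/M)$.

Let $A,\theta>0$ and $\bar\k=\theta M^{-3}$. Put $\Psi(\a,b)=|b|\min(1,M|b|/|\a|)$, with $\Psi(0,b)=|b|$. A pair of functions $(\a,b)$ with $\a\ge0$ is {\em regular with parameter} $\k\in(0,\bar\k]$ if
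\[
\la\a\ra=1,\qquad\la b\ra=0,\qquad\la\xi b\ra=\k,
\]
\[
\|\a-1\|\le AM\k,\qquad \|b\|\le3\k,\qquad \mu:=\int\Psi(\a,b)e^{-2|\xi|}d\xi\le AM^2\k^2 .
\]
Its transform is
\begin{equation}\label{tr}
(\tilde\a,\tilde b)(\eta)=\sgn(\eta)\int p(\eta,\xi)\,\sgn\bigl(\a(\xi)\eta-Mb(\xi)\bigr)\,\bigl(\a(\xi),Mb(\xi)\bigr)d\xi .
\end{equation}

\begin{lemma}\label{LemR}
The constants $A,\theta,M$ can be chosen so that the following holds.
\begin{itemize}
\item[(i)] Let $(\a,b)$ be regular with $\k\le\bar\k/2$. Let $\|\hat\a-\tilde\a\|+\|\hat b-\tilde b\|\le\k^3$, and let $\tau\in C^1[-1,1]$ satisfy $|\tau(a)-a|+|\tau'(a)-1|\le\k^3$. Then there are $|a|\le\k$ and $\Lambda\in[1/2,2]$ such that the pair
\begin{equation}\label{succ}
(\a^\circ,b^\circ)(\xi)=\frac1\Lambda\left[\sgn(\hat\a)\left(\hat\a,\ \frac{\hat b-\tau(a)\hat\a}{\tau'(a)}\right)\right](\xi+a)
\end{equation}
is regular with some parameter $\k^\circ$, and $\|b^\circ-\k^\circ\xi\|\le\k^\circ/100$.
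\item[(ii)] Start with $\k=\bar\k/4$ and repeat this operation, with any such perturbations at each step. After $j$ steps, the parameter lies between $c_M/(j+1)$ and $\bar\k/2$, where $c_M>0$ depends only on $A,\theta,M$.
\end{itemize}
\end{lemma}

{\it Proof.} We take $A$ large, then $\theta$ small, and then $M\ge A$ large.

{\it Step 1: the transform.} Apart from null sets, the two signs in (\ref{tr}) differ exactly when $\eta$ lies between $0$ and $Mb(\xi)/\a(\xi)$. Let $E_\eta$ be the set of such $\xi$. Then
\[
\tilde\a=\cP\a-2\cP[\a\Ind_{E_\eta}],\qquad \tilde b=M\cP b-\beta,\qquad \beta=2M\cP[b\Ind_{E_\eta}],
\]
and $\beta(\eta)$ has the sign of $\eta$. In the terms containing $E_\eta$, integrate first in $\eta$. To the other terms, apply (\ref{ker}) with $h=\a-1$ and $h=b-\k\xi$. This gives
\[
\|\tilde\a-1\|\le CM\k,\qquad \|\beta\|\le CM\mu\le CAM^3\k^2,\qquad \|\tilde b-\k\eta\|\le C\delta,
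\]
where $\delta=\k/M+\|\beta\|$. The ratio $\delta/\k\le1/M+CA\theta$ can be made as small as we wish. Moreover,
\[
\la\eta\tilde b\ra=\k-D,\qquad D:=\la\eta\beta\ra\in[0,C\|\beta\|].
\]
Since $\a\le M|b|/|\eta|$ on $E_\eta$, we also have
\begin{equation}\label{ptw}
|\tilde b|+|\beta|\le CM\k e^{|\eta|/4},\qquad |\tilde\a-1|\le CM\k(1+|\eta|^{-1})e^{|\eta|/2}.
\end{equation}

{\it Step 2: the change of sign.} Put $(\check\a,\check b)=\sgn(\hat\a)(\hat\a,\hat b)$. Clearly $\|\check\a-1\|\le CM\k$. By (\ref{ptw}), the set $\{\hat\a<0\}$ is covered by
\[
\{|\eta|\le CM\k\},\qquad\{e^{|\eta|/2}\ge c/(M\k)\},\qquad\{|\hat\a-\tilde\a|\ge1/2\}.
\]
The restrictions of $\tilde b$ to these sets have norms at most $C(M\k)^2$, $C(M\k)^{5/2}$, and $CM\k^{5/2}$, respectively; the last bound uses the Cauchy--Schwarz inequality. The last two bounds are $O(M\k^2)$, and the first set contributes $O((M\k)^3)$ to $\la\eta\tilde b\ra$. Therefore
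\[
\|\check b-\k\eta\|\le C\delta,\qquad \la\eta\check b\ra=\k-D+O(M\k^2).
\]

{\it Step 3: the shift.} For $|a|\le1$,
\[
\la\check b(\cdot+a)-\tau(a)\check\a(\cdot+a)\ra=-a(1+O(M\k))+O(\delta).
\]
The left side is continuous in $a$. So it has a zero, and every zero satisfies $|a|\le C\delta\le\k$. Choose one, and put $\Lambda=\la\check\a(\cdot+a)\ra=1+O(M\k)$. A shift by $a$ changes $\la\xi h\ra$ by at most $C|a|\,\|h\|$. Hence the pair (\ref{succ}) has the required means, and
\begin{equation}\label{kap}
\k^\circ=\k-D+O(M\k^2),\qquad \|\a^\circ-1\|\le CM\k,\qquad\|b^\circ-\k^\circ\xi\|\le C\delta .
\end{equation}
In particular, $\k^\circ/\k\in[0.99,1.01]$ and $\|b^\circ-\k^\circ\xi\|\le\k^\circ/100$.

It remains to bound $\mu$. We have $\Psi(\a,b)\le2|b|(|\a-1|+M|b|)$. By (\ref{ptw}), this gives $\int\Psi(\tilde\a,\tilde b)e^{-2|\eta|}d\eta\le CM^2\k^2$. The function $\Psi$ is even, is Lipschitz with an absolute constant, and satisfies $\Psi(\a,b-t\a)\le4\Psi(\a,b)+4Mt^2|\a|$. So $\mu^\circ\le CM^2\k^2$. This proves (i), once $A$ is large compared with the absolute constants.

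{\it Step 4: the parameter stays small.} Fix $B>0$. We claim that the following holds for large $M$. If three consecutive pairs, numbered $0,1,2$, have parameters in $[\bar\k/4,\bar\k/2]$, then
\begin{equation}\label{dec}
D_0+D_2\ge BM\bar\k^2 .
\end{equation}
Suppose that (\ref{dec}) fails along a sequence $M\to\infty$. For $|\eta|\ge1$ we have $|\beta_0(\eta)|\le CM\mu_0e^{|\eta|/4}$. Split the integral defining $\|\beta_0\|$ at $|\eta|=M^{-3/2}$ and at $|\eta|=L\ge1$. We get
\[
\|\beta_0\|\le CM^{-1/2}\bar\k+C_LM^{3/2}D_0+C\bar\k e^{-3L/4}.
\]
Thus $\|\beta_0\|=o(\bar\k)$. By (\ref{kap}), $\|\a_1-1\|\to0$ and $\|b_1/\k_1-\xi\|\to0$. Now put $\eta=M\k_1v$ in (\ref{tr}). For $v\in(0,2)$ we obtain, boundedly,
\[
\tilde\a_1(M\k_1v)\to2\Phi(v)-1,\qquad \frac{\tilde b_1(M\k_1v)}{M\k_1}\to-2\gamma(v).
\]
On this scale the perturbation has $L_1$ norm $O(\k_1/M^2)$, and the shift and the term with $\tau(a)$ are $O(1/M)$. Hence, in measure on $(0,1)$,
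\[
\bar\a(v):=\a_2(M\k_1v)\to2\Phi(v)-1,\qquad \bar b(v):=\frac{|b_2(M\k_1v)|}{M\k_1}\to2\gamma(v).
\]
From the definition of $D$,
\[
D_2\ge cM\int_0^1|b_2|\min\left(1,\frac{M^2b_2^2}{\a_2^2}\right)d\xi
\ge cM^7\k_1^4\int_0^1\bar b\,\min\left(\frac1{M^4\k_1^2},\frac{\bar b^2}{\bar\a^2}\right)dv .
\]
We have $M^4\k_1^2\to0$ and $\int_0^1\gamma^3(2\Phi-1)^{-2}dv=\infty$. By Fatou's lemma, the last integral tends to infinity. Since $M^7\k_1^4\ge c\theta^2M\bar\k^2$, this is a contradiction, and (\ref{dec}) follows.

Take $B$ larger than three times the constant in the first relation of (\ref{kap}). Suppose that the parameter first exceeds $\bar\k/2$ at step $j+3$. The three preceding parameters lie in $[\bar\k/4,\bar\k/2]$. Then (\ref{kap}) and (\ref{dec}) give $\k_{j+3}<\k_j$, which is impossible.

Finally, $\k^\circ\ge\k-CAM^3\k^2$ and $\k^\circ\ge\k/2$. So $1/\k$ grows by at most $CAM^3$ in one step. This proves (ii). $\Box$

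\medskip
We fix $A,\theta,M$, with $AM\bar\k\le10^{-3}$. By Chebyshev's inequality, for every pair produced by the lemma there are sets $X_+\subset[1,2]$ and $X_-\subset[-2,-1]$, each of length at least $3/4$, such that
\begin{equation}\label{Xpm}
1/2\le\a\le3/2,\qquad \k/2\le\pm b\le5\k/2\qquad\hbox{on }X_\pm .
\end{equation}

\subsection*{A.2. The late part of the contract}
Divide the weights by $d_1-d_0$. They then take values in $[\nu,\nu+1]$, where $\nu=d_0/(d_1-d_0)$. Put
\[
W(t)=w_\infty+w_*(t),\qquad Z(t)=z_\infty+\int_0^tu(s)\bigl(\varphi(W(s),s),1\bigr)ds .
\]
The initial points $w_\infty\in\R$ and $z_\infty\in\R^2$ will be chosen last. We write $z=(x,y)$. The function $\varphi$ will be bounded, continuous, and uniformly Lipschitz in $w$. It will not depend on $w$ on either of the half-lines $w\ge1$ and $w\le-1$. For $C_0>\sup|\varphi|$ and $C_1>0$, the function
\[
f(s,t)=C_1\Bigl[C_0+\varphi\Bigl(w_\infty+\frac{\log(s/S_0)-(r-\sigma^2/2)t}{\sigma},\,t\Bigr)\Bigr]
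\]
is then a bounded positive index.

Let $n$ be a large integer. For $k\ge n$, put
\[
\rho_k=M^{-k},\qquad t_k=\rho_k^2,\qquad \e_k=e^{-k^2},\qquad h_k=e^{-6k^3}.
\]
Put also $h_*=h_n^{1/4}$, $\k_n=\bar\k/4$, and $c_0=\k_n\rho_n/\la|\xi|\ra$.

From now on, constants may depend on $M$ and on the data of the theorems, but not on $k$ or $n$. The notation $a\lesssim b$ means $a\le C^kb$. We take $n$ so large that the finitely many comparisons of scales used below, such as $C^k\e_k\le1$ and $C\rho_k^{1/2}\le(c_M/k)^3$, hold for all $k\ge n$.

Let $(J_1,J_2)=Z(T)-z_\infty$. Up to a positive factor and an additive constant, the payoffs in the two theorems are as follows.
\begin{itemize}
\item[(a)] $(J_1-K_0)^+$, under the constraint $J_2=1/(d_1-d_0)$. Any $K_0\in\R$ can be matched with the given $K$ by the choice of $C_0$ and $C_1$.
\item[(b)] $Y_1g_0(J_1/J_2)$, where $g_0(x)=x+(x+c_0)^++(x-c_0)^+$ and $Y_1=(\nu+1/2)T$. Here $\nu>0$, $C_1=1$, $K_1=C_0-c_0$, and $K_2=C_0+c_0$.
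\end{itemize}

Let $V_k(z,w)$ denote the value function at time $t_k$. We use Bellman's principle for controlled diffusions with Lipschitz data (Krylov (1980), Section 3.1). It states that $V_{k+1}$ is the supremum of the expectations of $V_k(Z(t_k),W(t_k))$ over controls on $[t_{k+1},t_k]$. Consequently, the value process along an optimal control is a martingale.

Our value functions will satisfy
\begin{equation}\label{reg}
\tfrac14\le\partial_xV_k\le4,\qquad|\partial_yV_k|\le4,\qquad V_k+(x^2+y^2)/h_*\ \hbox{ is convex in }z .
\end{equation}
They will also have a kink at a reference state $z_k$. Precisely, for an interval $I_k$ and functions $m_k,\ell_k:\R\to\R^2$, we will have
\begin{equation}\label{kink}
\begin{split}
&\int_{I_k}R_k(w)dw\le\e_k^8h_{k+1},\qquad\hbox{where}\\
&R_k(w)=\sup_{|\zeta|\le10h_{k+1}}\Bigl|V_k(z_k+\zeta,w)-V_k(z_k,w)-m_k(w)\cdot\zeta-|\ell_k(w)\cdot\zeta|\Bigr| .
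\end{split}
\end{equation}

\begin{lemma}\label{LemS}
In each of the cases (a) and (b), for large $n$, there is a function $V_n(z,w)$ on $\{|z|\le\rho_n\}\times\R$ with the following properties.
\begin{itemize}
\item[(i)] For every $|z_\infty|\le\rho_n$, one can define $\varphi$ on $\R\times[t_n,T]$, and $K_0$ in case (a), so that $\varphi(\cdot,t_n)=-1$ and $V_n$ is the value function at time $t_n$.
\item[(ii)] Conditions (\ref{reg}) and (\ref{kink}) hold for $k=n$, with $z_n=0$, $I_n=[-\rho_n^{1/2},\rho_n^{1/2}]$, and
\[
m_n(w)=p_0(1,-w),\qquad \ell_n(w)=\tfrac14(1,-c_0\sgn w).
\]
Here $p_0=3/4$ in case (a), and $p_0=2$ in case (b).
\end{itemize}
\end{lemma}

{\it Proof.} Put $\delta=\e_n^{10}$, $T_0=t_n+\delta^2$, $T_1=T_0+4h_*$, and $Y=(4\nu+2)h_*$. Let $\varphi=-1$ on $[t_n,T_0]$. On $[T_0,T_1]$, the index will run a lottery that shifts $Z$ by one of finitely many {\em targets}. On $[T_1,T]$ it is deterministic, and we denote by $G(z)$ the value at $T_1$.

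{\it Last period in case (a).} Let $Q(0)=0$ and $Q'(y)=\max(-1,\min(1,y/h_*))$. If $Z(T_1)=(x,y)$, the volume that remains to be used above the minimal rate is $y_0-(y-Y)$, where
\[
y_0=(d_1-d_0)^{-1}+y_\infty-Y-\nu(T-T_1).
\]
For large $n$, both numbers stay in a fixed compact subset of $(0,T)$. So any control on $[0,T_1]$ can be completed.

Put $\varphi(w,t)=Q'(y_0-T+t)$ on $[T_1,T]$. This function starts at $-1$ and is non-decreasing, so the remaining volume is best used at the end. The result is $J_1=x-Q(y-Y)+{\rm const}$. We choose $K_0$ so that
\[
G(x,y)=\bigl(x-1-Q(y-Y)\bigr)^+ .
\]
For $|c|\le1/2$ and $i=1,2$, let $a_i(c)=(i+Q(ch_*),\,Y+ch_*)$. The increment of $G$ at $a_1(c)$ is $(\zeta_x-c\zeta_y)^+$, and at $a_2(c)$ it is $\zeta_x-c\zeta_y$, in both cases up to $O(|\zeta|^2/h_*)$.

For $|w|\le1/100$, the lottery at $w$ gives probability $1/2$ to each of the targets $a_1(c_0\sgn w)$ and $a_2((3w-c_0\sgn w)/2)$. For other $w$, the target is $a_2(0)$.

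{\it Last period in case (b).} Starting from $-1$, let the index stay at or below $-1$, then rise linearly from $-1$ to $1$ during a time $h_{n+1}^2$, and then stay at or above $1$. Choose the time of the rise and the levels so that the rates $\nu$ before the rise and $\nu+1$ after it shift $Z$ by $z_\infty+(-3Y_1/4,\,Y_1-Y)$. This is possible because $\nu>0$.

With these rates, the value $G(z)$ is the maximum of $G_0(z+v)$ over the shifts $v=O(h_{n+1}^2)$ obtainable during the rise, where
\[
G_0(x,y)=Y_1\,g_0\left(\frac{x-3Y_1/4}{Y_1+y-Y}\right).
\]
The targets are $((3/4+c)Y_1,\,Y)$, and the average $J_1/J_2$ associated with such a target is $c$. For $0\le w\le1/100$, use $c=c_0,\,-1/4,\,c_+$ with probabilities $1/2,\,3/8,\,1/8$. For $-1/100\le w<0$, use $c=-c_0,\,-1/4,\,c_+$ with probabilities $1/2,\,1/8,\,3/8$. The number $c_+\in(c_0,1/2)$ is defined, respectively, by
\[
\tfrac54c_0-\tfrac3{32}+\tfrac38c_+=2w\qquad\hbox{and}\qquad-\tfrac34c_0-\tfrac1{32}+\tfrac98c_+=2w .
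\]
For other $w$, use $c=-1/4$.

In both cases, for $|w|\le1/100$ and $|\zeta|\le10h_{n+1}$, the mean increment of $G$ over the lottery at $w$ equals
\begin{equation}\label{lot}
m_n(w)\cdot\zeta+|\ell_n(w)\cdot\zeta|+O(h_{n+1}^2/h_*).
\end{equation}

{\it The lottery.} Divide $[-1/100,0]$ and $[0,1/100]$ into cells of length between $\delta^2$ and $2\delta^2$. Divide each cell in proportion to the probabilities of the lottery at its midpoint. Each piece, and each of the two outer half-lines, now has a target. Removing margins of width $\delta^3$ from the pieces leaves their {\em cores}.

Suppose that the target of a core has second coordinate $Y+y'$. On that core, let $\varphi$ equal a constant $H\ge1$ for a time $2h_*+y'$ after $T_0$, and $-1$ for the rest of $[T_0,T_1]$. Choose $H$ so that the rate $\nu+1$, followed by the rate $\nu$, shifts $Z$ over $[t_n,T_1]$ by the target plus $(0,\nu\delta^2)$. The extra volume $\nu\delta^2$ comes from $[t_n,T_0]$. We absorb it by replacing $Y$ with $Y+\nu\delta^2$ in the last period and in the targets; nothing above is affected.

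Interpolate linearly between the cores. Replace the jumps in time by linear pieces so short that they alter $Z$ by at most $h_{n+1}^2$.

We may restrict attention to controls with $u=\nu+1$ where $\varphi\ge1$ and $u=\nu$ where $\varphi\le-1$, on $[t_n,T_1]$ in case (a) and on $[t_n,T]$ in case (b). Indeed, this modification improves any control pathwise. In case (a), this follows from $|Q'|\le1$. In case (b), the average $\bar c$ obtained with the modified control lies in $[-3/4-o(1),\,1/2+o(1)]$. So the modification increases $\int u(\varphi-\bar c)dt$ to zero, and the original average was at most $\bar c$.

The supremum over these controls defines $V_n$, and it does not depend on $z_\infty$. It inherits from $G$ the bounds (\ref{reg}), except for the lower bound on $\partial_xV_n$ in case (a).

Given $W(t_n)=w$, the density of $W(T_0)$ has total variation $O(1/\delta)$. Its law is therefore within $O(\delta)$ of a law that is uniform on each cell. Since $h_*^{1/2}\le\delta^4$, the path stays in one core throughout $[T_0,T_1]$ with probability $1-O(\delta)$. On this event, every restricted control shifts $Z$ by the target plus $O(h_{n+1}^2)$.

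In case (a), a target $a_2(c)$ is thus reached with probability at least $1/4$, from any $w$. This gives $\partial_xV_n\ge1/4$. In both cases, uniformly over restricted controls, the increment of the expected payoff is the average of (\ref{lot}) over $W(T_0)$, up to $O(\delta h_{n+1})$. Averaging changes $m_n$ and $\ell_n$ by $O(\delta)$ in the $L_1(I_n)$ sense. This proves (\ref{kink}). $\Box$

\subsection*{A.3. The backward construction}
Let $P_t$ be the semigroup of the Wiener process, and put $\bar m_k=P_{t_k-t_{k+1}}m_k$. We construct $\varphi$ on the intervals $[t_{k+1},t_k]$ by induction. At level $k$ we assume the following.
\begin{itemize}
\item[(H1)] $V_k$ is defined for $|z-z_k|\le\rho_k$ and satisfies (\ref{reg}) and (\ref{kink}). Also $|\ell_k|\le4$, and $|m_k|\le4$ on $I_k$.
\item[(H2)] For $n<j\le k$, the function $m_j-\bar m_{j-1}$ vanishes outside $I_j$ and has $L_1$ norm at most $\e_j^3$.
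\end{itemize}
By (H2),
\[
\bar m_k=p_0(1,-w)+\sum_{n<j\le k}P_{t_j-t_{k+1}}(m_j-\bar m_{j-1}),
\]
and the $j$th term has $C^4$ norm at most $C^j\e_j^3$. Define the {\em break-even level} $q_k(w)$ by
\[
\bar m_k(w)\cdot\Pi_k(w)=0,\qquad \Pi_k(w)=(q_k(w),1).
\]
Then, on $[-1,1]$,
\begin{equation}\label{q}
\|q_k-w\|_{C^2}\le\e_n,\qquad\|q_k-q_{k-1}\|_{C^1}\le t_{k-1}\quad(k>n).
\end{equation}
In particular, for every vector $\ell\ne0$ and every $\delta>0$,
\begin{equation}\label{anti}
{\rm mes}\{w\in[-1,1]:\ |\ell\cdot\Pi_k(w)|\le\delta|\ell|\}\le C\delta .
\end{equation}
The third hypothesis describes the kink.
\begin{itemize}
\item[(H3)] There are a point $w_k$ within $\rho_k/2$ of the center of $I_k$ and a number $\lambda_k\in[2^{-k},4]$ such that, with $\bar q_k=q_k(w_k)$,
\begin{equation}\label{rep}
\ell_k(w_k+\rho_k\xi)=\pm\lambda_k\Bigl(\a_k(\xi),\ -\bar q_k\a_k(\xi)-\rho_kq_k'(w_k)b_k(\xi)\Bigr).
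\end{equation}
The sign may depend on $\xi$. The pair $(\a_k,b_k)$ is obtained from $(\a_n,b_n)$ by $k-n$ steps of Lemma \ref{LemR}, and $\lambda_k$ is $1/4$ times the product of the factors $\Lambda$ in these steps.
\end{itemize}
For $k=n$ this holds with $w_n=0$, $\lambda_n=1/4$, $\a_n=1$, and $b_n=\k_n\sgn\xi/\la|\xi|\ra$. This pair is regular with parameter $\k_n$. By Lemma \ref{LemR}, the parameters satisfy $\k_k\ge c_M/k$.

We pass from $k$ to $k+1$. Write $h=h_{k+1}$, $\e=\e_k$, $P=P_{t_k-t_{k+1}}$, and $\Pi=\Pi_k(w)$. Put
\[
I_{k+1}=[w_k-\rho_{k+1}^{1/2},\,w_k+\rho_{k+1}^{1/2}].
\]
In Steps 1--3, $w\in I_{k+1}$. The distance from $w$ to the complement of $I_k$ is at least $\rho_k^{1/2}/2$. Hence
\begin{equation}\label{leak}
P\Ind_{\R\setminus I_k}(w)\le2\exp(-1/(8\rho_k))\le h^2 .
\end{equation}

{\it Step 1: an exact tie.} Let
\[
U(z,w)=P[V_k(z,\cdot)](w),\qquad N(\zeta,w)=P[\,|\ell_k\cdot\zeta|\,](w).
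\]
The function $U$ satisfies (\ref{reg}). By (\ref{kink}) and Gaussian tail bounds as in (\ref{leak}), for $|\zeta|\le10h$,
\begin{equation}\label{U}
U(z_k+\zeta,w)-U(z_k,w)=\bar m_k(w)\cdot\zeta+N(\zeta,w)+e(\zeta,w),\qquad|e|+|\partial_we|\lesssim\e^8h .
\end{equation}
Let $\zeta^\circ$ be a vector with $|\zeta^\circ|\le\e^4h$, to be chosen in Step 2. Define
\[
z^-(w)=z_k+\zeta^\circ-\tfrac h2\Pi,\qquad z^+(w)=z^-(w)+h(\phi(w),1),
\]
where $\phi(w)$ solves
\begin{equation}\label{tie}
U(z^+(w),w)=U(z^-(w),w).
\end{equation}
The difference of the two sides increases in $\phi$ at a rate of at least $h/4$. At $\phi=q_k(w)$ it is $O(\e^4h)$, by (\ref{U}) and the evenness of $N$. So the root exists and is unique, and
\begin{equation}\label{zpm}
\phi=q_k+O(\e^4),\qquad z^\pm=z_k\pm\tfrac h2\Pi+O(\e^4h).
\end{equation}
Near the root, the difference is Lipschitz in $w$ with constant $Ch$. Indeed, the motion of $z^-$ and the term with $\bar m_k$ contribute $O(h)$. The terms with $N$ and $e$ contribute at most $C^k\e^4h$, again by evenness. Therefore $\phi$ is Lipschitz with a constant independent of $k$.

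{\it Step 2: the new kink.} Where $U(\cdot,w)$ is differentiable, put
\[
\Theta(z,w)=\sup_{|\zeta|\le10h_{k+2}}|U(z+\zeta,w)-U(z,w)-\nabla U(z,w)\cdot\zeta| .
\]
For a convex function, the remainder is non-negative and convex in $\zeta$. It is then bounded by the sum of its values at the four corners of the square, and this sum consists of two second differences. In our case the same bound holds with the additional term $Ch_{k+2}^2/h_*$.

Integrate a second difference over a square of side $C\e^4h$. Only first differences near the boundary remain. They have size $O(h_{k+2})$ and are integrated over an area $O(h_{k+2}\e^4h)$. Thus the mean of $\Theta$ over the square is at most $Ch_{k+2}^2/(\e^4h)\le C\e^{14}h_{k+2}$.

For fixed $w$, the map $\zeta^\circ\mapsto z^-$ is a translation. The map $\zeta^\circ\mapsto z^+$ translates the second coordinate. By (\ref{reg}) and (\ref{tie}), it increases in the first coordinate at a rate of at least $1/16$. So both maps carry Lebesgue measure to measures with density at most $16$. By Fubini's theorem, we can fix $\zeta^\circ$ so that $U(\cdot,w)$ is differentiable at $z^\pm(w)$ for almost every $w$, and
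\begin{equation}\label{Theta}
\int_{I_{k+1}}\bigl[\Theta(z^+(w),w)+\Theta(z^-(w),w)\bigr]dw\le C\e^{14}h_{k+2}.
\end{equation}

On $I_{k+1}$, define $m_{k+1}$ and $\ell_{k+1}$ by
\[
m_{k+1}(w)\pm\ell_{k+1}(w)=\nabla U(z^\pm(w),w).
\]
Elsewhere put $m_{k+1}=\bar m_k$ and $\ell_{k+1}=0$. Let
\[
\tilde\ell(w)=P\bigl[\sgn(\ell_k\cdot\Pi_k(w))\,\ell_k\bigr](w).
\]
Let $\zeta$ be any of the four coordinate vectors of length $\e^4h$. By (\ref{reg}), (\ref{U}), and (\ref{zpm}),
\[
\nabla U(z^\pm)\cdot\zeta\le U(z^\pm+\zeta)-U(z^\pm)+\frac{|\zeta|^2}{h_*}
\le(\bar m_k\pm\tilde\ell)\cdot\zeta+C|\zeta|\,\omega(w)+C^k\e^8h .
\]
Here $\omega(w)$ is the probability, under the kernel $P$, that $\ell_k\ne0$ and $|\ell_k\cdot\Pi|\le C\e^4|\ell_k|$. By (\ref{anti}), $\int_{I_{k+1}}\omega\,dw\lesssim\e^4$. Hence
\begin{equation}\label{grad}
\int_{I_{k+1}}\bigl(|m_{k+1}-\bar m_k|+|\ell_{k+1}-\tilde\ell|\bigr)dw\lesssim\e^4 .
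\end{equation}
This gives (H2) at level $k+1$.

{\it Step 3: the index on $[t_{k+1},t_k]$.} Let $\delta_k\le8$ be the supremum, over $w'\in I_k$, of the essential supremum of $|\nabla V_k(z,w')\cdot(\bar q_k,1)|$ over $|z-z_k|\le\rho_k$. Put
\[
\Delta_k=4\delta_k+5\rho_k^{1/2},\qquad \psi_-=\bar q_k-\Delta_k,
\]
\[
\psi_+(w)=\bar q_k+\Delta_k-\frac{\nu(\phi(w)-\bar q_k)+\frac12(q_k(w)-\bar q_k)}{\nu+1}.
\]
The last fraction is at most $\rho_k^{1/2}$ in absolute value. Since $\partial_xV_k\ge1/4$, on the region defining $\delta_k$ we have
\begin{equation}\label{mon}
\nabla V_k\cdot(\psi_+(w),1)\ge\rho_k^{1/2},\qquad\nabla V_k\cdot(\psi_-,1)\le-\rho_k^{1/2}.
\end{equation}

Extend $\phi$ and $\psi_+$ continuously by constants outside $I_{k+1}$. Starting at $t_{k+1}$, let $\varphi$ equal $\psi_+$ for a time $h$, then $\phi$ for a time $h$, and then $\psi_-$. The second period is the {\em decision window}. Join the periods to each other, and the last one to $\varphi(\cdot,t_k)$, by linear interpolation over times $h^2$.

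Let $L$ be the length of the third period, and define $z_{k+1}$ by
\[
z_{k+1}+(\nu+1)h(\psi_+(w),1)+\nu h(\phi(w),1)+\nu L(\psi_-,1)=z^-(w).
\]
By the choice of $\psi_+$, this point does not depend on $w$. Also $|z_{k+1}-z_k|\le Ct_k$.

Start at time $t_{k+1}$ from $z_{k+1}+\zeta$, with $|\zeta|\le\rho_k/2$. Then $|Z(t_k)-z_k|\le\rho_k$ for every control and every path. So $V_{k+1}$ is defined at these points and inherits (\ref{reg}).

Given a control, let $v_1$ be the integral of $\nu+1-u$ over the first period. Let $v_2$ and $v_3$ be the integrals of $u-\nu$ over the second and third periods. If $W(t_{k+1})=w$, then
\begin{equation}\label{disp}
Z(t_k)=z^-+\zeta-v_1(\psi_+,1)+v_2(\phi,1)+v_3(\psi_-,1)+\varrho,\qquad\E|\varrho|\le Ch^{3/2},
\end{equation}
with all functions evaluated at $w$. Put $\Gamma(v)=U(z^-+\zeta+v(\phi,1),w)$ for $0\le v\le h$. We claim that
\begin{equation}\label{up}
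\E V_k(Z(t_k),W(t_k))\le\E\Gamma(v_2)-\rho_k^{1/2}\E(v_1+v_3)+C^kh^{3/2}.
\end{equation}
The terms with $\varrho$, $v_1$, and $v_3$ are handled by (\ref{disp}), (\ref{mon}), and (\ref{leak}). The term with $v_2$ changes $V_k$ by $O(h)$, and $v_2$ is known at time $t_{k+1}+3h$. The conditional law of $W(t_k)$ at that time differs from its unconditional law by at most $C^kh^{1/2}$ in expected total variation. This proves (\ref{up}).

By (\ref{reg}), $\Gamma$ exceeds its chord by at most $Ch^2/h_*\le h^{3/2}$. On the other hand, controls with $v_1=v_3=0$ and $v_2\in\{0,h\}$ give $\Gamma(0)$ and $\Gamma(h)$, up to $Ch^{3/2}$. Thus
\begin{equation}\label{max}
\Bigl|V_{k+1}(z_{k+1}+\zeta,w)-\max_\pm U(z^\pm(w)+\zeta,w)\Bigr|\lesssim h^{3/2},\qquad|\zeta|\le\rho_k/2 .
\end{equation}
Together with (\ref{tie}) and (\ref{Theta}), this proves (\ref{kink}), and hence (H1), at level $k+1$.

{\it Step 4: verification of (H3).} Define $(\hat\a,\hat b)$ by
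\[
\ell_{k+1}(w_k+\rho_{k+1}\eta)=\sgn(\eta)\,\lambda_k\Bigl(\hat\a(\eta),\ -\bar q_k\hat\a(\eta)-\rho_{k+1}q_k'(w_k)\hat b(\eta)\Bigr),
\]
and put
\[
\tau_0(\eta)=\frac{q_k(w_k+\rho_{k+1}\eta)-\bar q_k}{\rho_{k+1}q_k'(w_k)},\qquad
\tau(a)=\frac{q_{k+1}(w_k+\rho_{k+1}a)-\bar q_k}{\rho_{k+1}q_k'(w_k)} .
\]
In the variables $\eta$ and $\xi$, the kernel of $P$ is $p(\eta,\xi)$. By (\ref{rep}),
\begin{equation}\label{dot}
\ell_k(w_k+\rho_k\xi)\cdot\Pi_k(w_k+\rho_{k+1}\eta)=\pm\lambda_k\rho_{k+1}q_k'(w_k)\bigl(\a_k(\xi)\tau_0(\eta)-Mb_k(\xi)\bigr).
\end{equation}
Hence $\tilde\ell$ corresponds to the transform (\ref{tr}), with $\tau_0(\eta)$ in place of $\eta$ in the inner sign.

By (\ref{q}), $\tau_0(\eta)=\eta+O(\rho_k\eta^2)$. For each $\xi$, the two inner signs therefore differ on a set of $\eta$ whose measure, with the weight $e^{-|\eta|/2}$, is $O(\rho_k^{1/2})$. By (\ref{ker}), this causes an error $O(\rho_k^{1/2})$ in the norm $\|\cdot\|$. The errors from (\ref{grad}), and from the tails $|\eta|>\rho_{k+1}^{-1/2}$, are smaller. So
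\[
\|\hat\a-\tilde\a_k\|+\|\hat b-\tilde b_k\|\le C\rho_k^{1/2}\le\k_k^3 .
\]
By (\ref{q}), also $|\tau(a)-a|+|\tau'(a)-1|\le C\rho_k\le\k_k^3$ for $|a|\le1$. Apply Lemma \ref{LemR}, and put $w_{k+1}=w_k+\rho_{k+1}a$ and $\lambda_{k+1}=\Lambda\lambda_k$. Then (\ref{succ}) is exactly (\ref{rep}) at level $k+1$. We have $\lambda_{k+1}\le4$ because $|\ell_{k+1}|\le4$ and $\la\a_{k+1}\ra=1$. This completes the induction.

Put $z_\infty=\lim z_k$, $w_\infty=\lim w_k$, and $q_\infty=\lim\bar q_k$. Then
\begin{equation}\label{lim}
|z_\infty-z_k|\le Ct_k,\qquad|w_\infty-w_k|\le\rho_{k+1},\qquad|q_\infty-\bar q_k|\le C\rho_k .
\end{equation}
Define $\varphi$ on $[t_n,T]$ by Lemma \ref{LemS}(i), and put $\varphi(\cdot,0)=q_\infty$.

\subsection*{A.4. Continuity of the index at time zero}
The function $\varphi$ is bounded, uniformly Lipschitz in $w$, and continuous for $t>0$. For continuity at $t=0$, it suffices to show that $\delta_k\to0$.

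Let $k$ be large, and let $j$ be the largest integer with $h_{j+1}\ge\rho_k$. Then $n<j<k$, and $j\to\infty$ as $k\to\infty$. Put $\Pi_\infty=(q_\infty,1)$. For $j\le i\le k$, let $\omega_i(w)\le8$ be the essential supremum of $|\nabla V_i(z,w)\cdot\Pi_\infty|$ over
\[
|z-z_i|\le\rho_k+2\sum_{i<l\le k}h_l .
\]
By (\ref{reg}), the derivatives of $V_{i+1}$ in the directions $\pm\Pi_\infty$ are bounded above by difference quotients with step $h_{i+1}$, up to $Ch_{i+1}/h_*$. Estimate these quotients by (\ref{max}), and use (\ref{leak}). This gives
\[
\Ind_{I_{i+1}}\omega_{i+1}\le P_{t_i-t_{i+1}}(\Ind_{I_i}\omega_i)+C^ih_{i+1}^{1/2}.
\]
Therefore $\omega_k\le P_{t_j-t_k}(\Ind_{I_j}\omega_j)+o(1)$ on $I_k$.

The radius at level $j$ is at most $4h_{j+1}$. So the same use of difference quotients, now with (\ref{kink}), gives
\[
\omega_j\le|m_j\cdot\Pi_\infty|+|\ell_j\cdot\Pi_\infty|+2R_j/h_{j+1}+Ch_{j+1}/h_* .
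\]
For $w\in I_k$ we have $|w-w_j|\le\rho_j$. The kernel of $P_{t_j-t_k}$ at $w$ is thus at most $Ce^{-|\xi|}d\xi$ in the variable $w_j+\rho_j\xi$. We now average the terms over $I_j$.

The first term has mean $O(\rho_j^{1/2})$, by (H2), (\ref{q}), and (\ref{lim}). The second has mean $O(\rho_j)$, by (\ref{rep}) and (\ref{lim}). The third has mean $O(\e_j^8/\rho_j)$, and the fourth tends to zero. Hence $\sup_{I_k}\omega_k\to0$. Since $\bar q_k\to q_\infty$, we conclude that $\delta_k\to0$.

\subsection*{A.5. An optimal weight solves the sign recursion}
Suppose that $u$ is optimal. Put $W_k=W(t_k)$ and $\zeta_k=Z(t_k)-z_k$. By (\ref{lim}), $|\zeta_k|\le Ct_k$. Below, ``eventually'' means ``almost surely, for all large $k$''. We pass from integral bounds to such statements by Markov's inequality and the Borel--Cantelli lemma. Note that the densities of $W_k$ and of $(W_k,W_{k+1})$ are at most $C^k$.

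Eventually $|W_{k+1}-w_k|\le\sqrt k\,\rho_{k+1}$, and so $W_{k+1}\in I_{k+1}$. Use the notation of Step 3 on $[t_{k+1},t_k]$, with $w=W_{k+1}$ and $\zeta=\zeta_{k+1}$. The value process is a martingale. Comparing (\ref{up}) and (\ref{max}), we find on $\{W_{k+1}\in I_{k+1}\}$ that
\[
\E\bigl\{\rho_k^{1/2}(v_1+v_3)+{\cal D}\,\big|\,\F_{t_{k+1}}\bigr\}\lesssim h^{3/2},
\]
where
\[
{\cal D}=\max(\Gamma(0),\Gamma(h))-\Gamma(v_2)+h^{3/2}\ge0 .
\]
Hence, eventually,
\begin{equation}\label{small}
v_1+v_3+|\varrho|+{\cal D}\le h^{7/5}.
\end{equation}
By (\ref{disp}) and (\ref{zpm}), eventually $|\zeta_k-\zeta_{k+1}|\le h_{k+1}$. Since $\zeta_k\to0$, it follows that $|\zeta_k|\le2h_{k+1}$. Using (\ref{disp}) again, we get
\[
\zeta_k=(v_2-h/2)\Pi+O(\e^4h).
\]

{\it The decision is nearly extreme.} By (\ref{U}) and $\bar m_k\cdot\Pi=0$,
\[
\Gamma(v)=U(z_k,w)+|v-h/2|\,N(\Pi,w)+O(\e^4h).
\]
To bound $N(\Pi,w)$ from below, integrate the absolute value of (\ref{dot}) over $X_-$ if $\tau_0(\eta)\ge0$, and over $X_+$ otherwise. By (\ref{Xpm}), for $|\eta|\le\sqrt k$ we obtain
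\begin{equation}\label{Nlow}
N(\Pi,w)\ge C^{-k}.
\end{equation}
So (\ref{small}) forces $\min(v_2,h-v_2)\le\e^3h$. Put $\chi_{k+1}=\sgn(v_2-h/2)$. Then, eventually,
\begin{equation}\label{zeta}
\zeta_k=\tfrac12\chi_{k+1}h_{k+1}\Pi_k(W_{k+1})+O(\e_k^3h_{k+1}).
\end{equation}

{\it The decision determines the next one.} We have $\tilde\ell\cdot\Pi=N(\Pi,w)$. By (\ref{Nlow}) and (\ref{grad}), applied at level $k-1$, eventually $|\ell_k(W_k)|\ge C^{-k}$. By (\ref{anti}), eventually
\[
|\ell_k(W_k)\cdot\Pi_k(W_{k+1})|\ge\e_k|\ell_k(W_k)| .
\]
Define
\[
\varsigma_k=\sgn\bigl(\ell_k(W_k)\cdot\Pi_k(W_{k+1})\bigr).
\]
By (\ref{zeta}), the number $\ell_k(W_k)\cdot\zeta_k$ has the sign $\varsigma_k\chi_{k+1}$, and its absolute value is at least $\e_k^2h_{k+1}$.

Now take the function $\Gamma$ of the interval $[t_k,t_{k-1}]$. By (\ref{tie}) and (\ref{Theta}), eventually
\[
|\Gamma(h_k)-\Gamma(0)-2\ell_k(W_k)\cdot\zeta_k|\le\e_k^3h_{k+1}.
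\]
Recall that $\Gamma$ exceeds its chord by at most $h_k^{3/2}$. If the decision lay in the half of $[0,h_k]$ next to the worse endpoint, we would have ${\cal D}\ge\e_k^2h_{k+1}/2>h_k^{7/5}$. This contradicts (\ref{small}). Therefore (\ref{Ts}) holds eventually.

The variable $\varsigma_k\chi_{k+1}$ is $\F_{t_k}$-measurable and eventually equals $\chi_k$. Replacing $\chi_k$ by it, we may assume that each $\chi_k$ is $\F_{t_k}$-measurable.

\subsection*{A.6. The sign recursion has no adapted solution}
Let $\delta>0$ be small. Choose $j>n$ so that, with probability at least $1-\delta$, equation (\ref{Ts}) holds for all $k\ge j$. The $\sigma$-algebras generated by $W$ on $[t_i,t_j]$ increase to $\F_{t_j}$, up to null sets. So, for some $i>j$, there is a $\pm1$-valued function $\Xi$ of this part of the path with $\P_*(\Xi\ne\chi_j)\le\delta$.

For $k\ge i$, put
\[
\vartheta_k(W_k)=\E\{\Xi\,\varsigma_j\cdots\varsigma_{k-1}\,|\,W_k\}.
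\]
The product depends only on the path after $t_k$. By the Markov property,
\begin{equation}\label{low}
\E|\vartheta_k(W_k)|\ge\E\{\Xi\,\varsigma_j\cdots\varsigma_{k-1}\chi_k\}\ge1-4\delta,
\end{equation}
and
\begin{equation}\label{th}
\vartheta_{k+1}(W_{k+1})=\E\{\varsigma_k\vartheta_k(W_k)\,|\,W_{k+1}\}.
\end{equation}

Put $\xi=(W_k-w_k)/\rho_k$ and $\eta=(W_{k+1}-w_k)/\rho_{k+1}$. Both variables are normal, with variance one and mean in $[-1,1]$. By (\ref{dot}),
\[
\varsigma_k=\pm\sgn\bigl(\a_k(\xi)\tau_0(\eta)-Mb_k(\xi)\bigr)
\]
whenever the argument is nonzero. The first sign depends only on $\xi$; absorb it into $\vartheta_k$.

Since $|\vartheta_k|\le1$, (\ref{low}) has the following consequence for small $\delta$. There are sets $X_\pm'\subset X_\pm$, each of length at least $1/4$, such that on each of them $\vartheta_k$ has a constant sign and $|\vartheta_k|\ge1/2$. By (\ref{Xpm}),
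\[
M\k_k/3\le\pm Mb_k/\a_k\le5M\k_k\qquad\hbox{on }X_\pm' .
\]
Also $1/2\le\tau_0(\eta)/\eta\le2$ for $0<|\eta|\le2$. So $\sgn(\a_k\tau_0(\eta)-Mb_k)$ takes opposite values on $X_+'$ and $X_-'$ when $|\eta|<M\k_k/6$, and equal values when $1\le\eta\le2$.

Whatever the two signs of $\vartheta_k$ are, on one of these two ranges of $\eta$ the contributions of $X_+'$ and $X_-'$ to (\ref{th}) have opposite signs. Each contribution is bounded away from zero. That range of $\eta$ has probability at least $c\k_k$. Therefore
\[
\E|\vartheta_{k+1}(W_{k+1})|\le\E|\vartheta_k(W_k)|-c\k_k,\qquad k\ge i .
\]
By Lemma \ref{LemR}(ii), $\sum\k_k=\infty$. This contradicts (\ref{low}).

Hence no optimal weight exists, in either case (a) or case (b). This proves Theorem \ref{ThC}. Together with the proof of Corollary \ref{Cor}, it also proves Theorem \ref{ThN}. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
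\item Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\it Mathematical Finance} {\bf 26}, 461--491.

\item Bene\v s, V.E., Karatzas, I., and Rishel, R.W. (1991). The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law. In: {\it Applied Stochastic Analysis}, Gordon and Breach, New York, 121--156.

\item Cardaliaguet, P., and Souganidis, P.E. (2022). On first order mean field game systems with a common noise. {\it Annals of Applied Probability} {\bf 32}; arXiv:2009.12134.

\item Cox, A.M.G., and Robinson, B.A. (2023). SDEs with no strong solution arising from a problem of stochastic control. {\it Electronic Journal of Probability} {\bf 28}, 1--24.

\item Delbaen, F., and Yor, M. (2002). Passport options. {\it Mathematical Finance} {\bf 12}, 299--328.

\item Dokuchaev, N. (2010). Controlled options: derivatives with added flexibility. arXiv:1012.1412; version revised October 14, 2011.

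\item Dokuchaev, N. (2017). First order BSPDEs in higher dimension for optimal control problems. {\it SIAM Journal on Control and Optimization} {\bf 55}, 818--834.

\item El Karoui, N., Nguyen, D.H., and Jeanblanc-Picqu\'e, M. (1987). Compactification methods in the control of degenerate diffusions: existence of an optimal control. {\it Stochastics} {\bf 20}, 169--219.

\item F\"ollmer, H., and Schied, A. (2011). {\it Stochastic Finance: An Introduction in Discrete Time}, 3rd ed. De Gruyter, Berlin.

\item Krylov, N.V. (1980). {\it Controlled Diffusion Processes}. Springer, New York.

\item Topkis, D.M. (1978). Minimizing a submodular function on a lattice. {\it Operations Research} {\bf 26}, 305--321.

\item Tsirelson, B.S. (1975). An example of a stochastic differential equation having no strong solution. {\it Theory of Probability and Its Applications} {\bf 20}, 416--418.

\item Veretennikov, A.Yu. (1980). On strong solutions and explicit formulas for solutions of stochastic integral equations. {\it Matematicheskii Sbornik} {\bf 111}, 434--452.

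\item Yor, M. (1992). Tsirel'son's equation in discrete time. {\it Probability Theory and Related Fields} {\bf 91}, 135--152.
\end{list}
\end{document}
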